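# Nonparametric Regression on Riemannian Manifolds with Ergodic Responses, when the Design Has Conditional Densities or Is α-Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regression of a real variable $Y$ on a variable $X$ in a compact $d$-dimensional Riemannian manifold. The observations are stationary and ergodic, and all further dependence assumptions concern the design $(X_t)$ alone.

Suppose first that the law of $X_0$ given the past of the design is absolutely continuous with respect to its marginal law. We prove that the sample can then be coupled with an independent sample so that, after reordering, all but $o(n)$ observations have equal design points and nearly equal responses. For Markov designs of finite order the assumption is also necessary.

Suppose next that the design is α-mixing and $Y$ is bounded. We prove that Pelletier's kernel estimator is consistent in mean integrated squared error when $h_n\to0$ and
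$$\log(nh_n^d)\Big/\Big(1+\sum_{k\le n}\alpha(k)/k\Big)\to\infty .$$
The corresponding condition is necessary over each class $\alpha=O(a)$, where $a$ decreases to zero and either is slowly varying or satisfies $\sum a(k)/k<\infty$.

**Key words:** Kernel regression, Riemannian manifolds, Ergodic responses, Strong mixing, Coupling

## 1. Introduction

Directions, rotations and shapes are often recorded over time and used to explain a real response. The dynamics of such a design may be well understood. The regression error collects everything that was not measured, and its dependence is much harder to model. It is therefore natural to ask what can be proved from assumptions on the design alone.

For independent data, kernel regression is consistent for every design distribution when $h_n\to0$ and $nh_n^d\to\infty$ (Devroye and Wagner (1980), Devroye and Krzyżak (1989)). Pelletier (2006) adapted the estimator to closed manifolds; see Bae and Polonik (2026) for recent developments. The usual extension to time series requires the pair $(X_t,Y_t)$ to be mixing, as in Györfi et al. (1989) and Steinwart et al. (2009).

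Ergodicity alone is not enough: Nobel (1999) showed that no estimator is consistent for all ergodic processes. Positive results use a known regularity bound on the regression function (Yakowitz et al. (1999), Morvai et al. (1999)), errors of martingale difference type (Delecroix and Rosa (1996), Laïb and Louani (2010)), or errors independent of the design (Yang (2001)). Nobel and Dembo (1993) and Adams and Nobel (2010) transfer uniform laws of large numbers to dependent data for a fixed class of functions. Hanneke (2022) allows arbitrary responses and controls the average regret of a specially built online rule.

Our starting point is the paper of Nefzi, Khardani and Yao, which studies Pelletier's estimator under a mixing condition stated for $(X_t)$ only. Its proofs apply a covariance inequality to terms containing $Y_t$, so they implicitly use joint mixing. With the hypothesis as stated, rates and convergence at a prescribed point can fail (Proposition 4.1). We show that a substantial theory survives. Throughout, $Y_t$ may depend on the whole past and future of the design, provided the pair is ergodic.

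Our first contribution concerns the sample itself. If the design has conditional densities given its own past, the unordered sample is within $o(n)$ changes of an independent one, up to a small perturbation of the responses (Theorem 4.1). No mixing is needed. Strong consistency of kernel estimators and uniform laws over growing classes then follow from the independent case. To our knowledge this is new even for an independent design.

Our second contribution concerns α-mixing designs, which need not have any densities. We give a condition linking the bandwidth to the mixing coefficients that ensures consistency for all bounded ergodic responses (Theorem 4.2). It is exact for slowly varying rates and for rates with $\sum a(k)/k<\infty$ (Theorem 4.3). Information on pairs of design points cannot give either result, since a pairwise independent design can lead to inconsistency.

Section 2 gives the framework and assumptions. Section 3 states four lemmas, Section 4 the main results, and Section 5 contains the proofs.

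## 2. Preliminaries and estimators

### 2.1 Theoretical framework

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary with values in $\mathcal M\times\mathbb R$. The law $\mu$ of $X_0$ is arbitrary. When $Y_0$ is integrable, put $r(x)=\mathbb E(Y_0\mid X_0=x)$.

We write $\mathbf X$ for the whole design, $\mathcal F_{\le t}=\sigma(X_s:s\le t)$ and $\mathcal F_{\ge t}=\sigma(X_s:s\ge t)$. Set
$$\alpha(k)=\sup_{A\in\mathcal F_{\le0},\,B\in\mathcal F_{\ge k}}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,\qquad s_n=1+\sum_{k=1}^n\frac{\alpha(k)}k .$$
If $R,R'$ take values in the unit ball of a separable Hilbert space and are measurable for $\mathcal F_{\le t}$ and $\mathcal F_{\ge t+k}$ respectively, then (Dehling and Philipp (1982))
$$|\mathbb E\langle R,R'\rangle-\langle\mathbb ER,\mathbb ER'\rangle|\le10\,\alpha(k).\tag{1}$$

For finite $I\subset\mathbb Z$, let $\mu_I=|I|^{-1}\sum_{t\in I}\delta_{X_t}$. Partitions are finite and Borel. The constant $C$ may change from line to line.

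### 2.2 Geometrical setting

The manifold $\mathcal M$ is smooth, compact, without boundary and of dimension $d\ge1$. Its distance is $d_g$ and its volume density function is $\theta_x(y)$. We use the following standard facts.

- $\theta_x(y)\to1$ uniformly as $d_g(x,y)\to0$.
- Balls of small radius $h$ have volume of order $h^d$.
- For $\varepsilon\le1$, $\mathcal M$ has a partition into at most $C\varepsilon^{-d}$ cells of diameter at most $\varepsilon$.
- For fixed $\gamma>0$, a ball of radius $2h$ is covered by a bounded number of sets of diameter at most $\gamma h$.

### 2.3 The estimators of interest

Put $K_n(x,y)=K(d_g(x,y)/h_n)/\theta_x(y)$ if $d_g(x,y)<h_n$, and $K_n(x,y)=0$ otherwise. Pelletier's estimator is
$$r_n(x)=\frac{\sum_{t=1}^nY_tK_n(x,X_t)}{\sum_{t=1}^nK_n(x,X_t)},\qquad 0/0=0 .$$
For a real sequence $V$ and $x$ in the support of $\mu$, define
$$w_n(x)=\int K_n(x,y)\,\mu(dy),\qquad L_nV(x)=\frac1{nw_n(x)}\sum_{t=1}^nV_tK_n(x,X_t).$$
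Thus $r_n=L_nY/L_n1$.

We also treat general statistics. For $z=(x,y)$ and $z'=(x',y')$, let
$$c(z,z')=\max\{1_{x\ne x'},\ \min(1,|y-y'|)\}.$$
A sequence of Borel functions $F_n:(\mathcal M\times\mathbb R)^n\to\mathbb R$ is **stable** if each $F_n$ is symmetric and replacing one argument $z$ by $z'$ changes it by at most $Cc(z,z')/n$. No regularity in $x$ is required, and $F_n$ may vary arbitrarily with $n$.

### 2.4 Assumptions

**H1:** $K:[0,\infty)\to[0,\infty)$ is continuous, vanishes on $[1,\infty)$, and $K(0)>0$.

**H2:** $0<h_n<\mathrm{inj}(\mathcal M)$ and $h_n\to0$.

**H3:** The process $(Z_t)$ is ergodic.

**H4:** Almost surely, the law of $X_0$ given $\mathcal F_{\le-1}$ is absolutely continuous with respect to $\mu$.

**H5:** $\log(nh_n^d)/s_n\to\infty$.

### 2.5 Comments

- **H3** is the only dependence assumption involving $Y$. It excludes, for example, a response equal at all times to one random sign.
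- **H4** and **H5** are alternatives and are never assumed together.
- **H4** holds for independent designs and for Markov chains with transition densities. It also holds for some non-mixing designs, such as an irrational rotation observed with independent, absolutely continuous noise.
- If $\sum\alpha(k)/k<\infty$, then **H5** reduces to $nh_n^d\to\infty$. This covers every polynomial mixing rate.

## 3. Auxiliary results

For a law $\pi$, let $\mathbb E_\pi F_n$ be the mean of $F_n$ under $n$ independent arguments of law $\pi$.

**Lemma 3.1.** *Let $(U_t,W_t)$ be stationary and ergodic with marginal law $\pi$. Suppose that the $U_t$ are i.i.d. in a standard Borel space and that $W_t$ takes finitely many values. Let $F_n$ be symmetric Borel functions that change by at most $1/n$ when one pair is changed. Then*
$$F_n\big((U_t,W_t)_{1\le t\le n}\big)-\mathbb E_\pi F_n\to0\quad\text{a.s.}$$

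Let $\delta(n,N)$ be the supremum of $\mathbb E\sum_{A\in\mathcal P}|\mu_{[1,n]}(A)-\mu(A)|$ over partitions $\mathcal P$ with at most $N$ cells.

**Lemma 3.2.** *There is an absolute constant $C$ such that, for every stationary design and all $n\ge4N$,*
$$\delta(n,N)\le C\Big(\frac{s_n}{\log(n/N)}\Big)^{1/2}.$$

A sequence $(n_k,\mathcal P_k)$ is **admissible** if $\log(n_k/|\mathcal P_k|)/s_{n_k}\to\infty$. A real process $V$, jointly stationary with the design, is **centred** if
$$\frac1n\sum_{t=1}^nV_t1_B(X_t)\to0\quad\text{in }L^1\text{ for every Borel set }B.$$
By the ergodic theorem, this holds if $\mathbb E(V_0\mid X_0,\mathcal I)=0$, where $\mathcal I$ is the invariant σ-field.

**Lemma 3.3.** *Let $V$ be bounded and centred; ergodicity is not assumed. Along every admissible sequence,*
$$\mathbb E\sum_{A\in\mathcal P_k}\Big|\frac1{n_k}\sum_{t=1}^{n_k}V_t1_A(X_t)\Big|\to0 .$$

**Lemma 3.4.** *Under **H1** and **H2**, for all large $n$,*
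$$\sup_y\int\frac{K_n(x,y)}{w_n(x)}\,\mu(dx)\le C.\tag{2}$$
*If also **H3** and **H5** hold and $\mathbb E|Y_0|<\infty$, then $L_n1\to1$ and $L_nY\to r$ in $L^1(\mathbb P\otimes\mu)$.*

## 4. Asymptotic results

### 4.1 Reduction to independent samples

Let $Z_1',Z_2',\dots$ be independent copies of $Z_0$.

**Theorem 4.1.** *Assume **H3** and **H4**.*

*(i) For every stable sequence,*
$$F_n(Z_1,\dots,Z_n)-\mathbb EF_n(Z'_1,\dots,Z'_n)\to0\quad\text{a.s.}$$

*(ii) The two samples of size $n$ can be coupled so that*
$$\mathbb E\min_\sigma\frac1n\sum_{t=1}^nc(Z_t,Z'_{\sigma(t)})\to0,$$
*where $\sigma$ ranges over the permutations of $\{1,\dots,n\}$.*

*Conversely, if the design is an ergodic Markov chain of finite order and (i) holds for $Y\equiv0$, then **H4** holds.*

When $Y$ takes finitely many values, (ii) says that the unordered samples are identical except for $o(n)$ observations on average.

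**Corollary 4.1.** *Assume **H3** and **H4**, and for (a) and (b) also **H1** and **H2**.*

*(a) If $nh_n^d\to\infty$ and $\mathbb E|Y_0|<\infty$, then $\int\min(1,|r_n-r|)\,d\mu\to0$ a.s. If moreover $Y$ is bounded, $\int(r_n-r)^2d\mu\to0$ a.s.*

*(b) If $nh_n^d$ and $Y$ are bounded and $\mu$ has a bounded density, then $\int(r_n-r)^2d\mu$ minus its mean under independent sampling tends to $0$ a.s.*

*(c) Let $\mathcal G_n$ be countable classes of Borel functions $\mathcal M\times\mathbb R\to[0,1]$ that are 1-Lipschitz in $y$. If*
$$\sup_{g\in\mathcal G_n}\Big|\frac1n\sum_{t=1}^ng(Z_t)-\mathbb Eg(Z_0)\Big|$$
*tends to $0$ in mean when $Z_t$ is replaced by $Z_t'$, then it tends to $0$ a.s.*

For example, (c) covers the classification errors of any countable classes of Vapnik–Chervonenkis dimension $o(n)$.

### 4.2 Convergence under α-mixing

**Theorem 4.2.** *Assume **H1**, **H2**, **H3**, **H5** and $\mathbb E|Y_0|<\infty$. Then $r_n\to r$ in $\mathbb P\otimes\mu$-measure. If $Y$ is bounded,*
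$$\mathbb E\int(r_n-r)^2\,d\mu\to0.\tag{3}$$

**Theorem 4.3.** *Assume **H1** and **H2**. Let $a(k)>0$ be nonincreasing with limit $0$. Suppose that $a$ is slowly varying or that $\sum a(k)/k<\infty$. Then (3) holds for every stationary ergodic process with bounded $Y$ and $\alpha(k)=O(a(k))$ if and only if*
$$\frac{\log(nh_n^d)}{1+\sum_{k\le n}a(k)/k}\to\infty.\tag{4}$$

For $a(k)=(\log(k+1))^{-\gamma}$, condition (4) becomes:

| Exponent | Exact bandwidth condition |
|---|---|
| $\gamma>1$ | $nh_n^d\to\infty$ |
| $\gamma=1$ | $nh_n^d$ grows faster than every power of $\log n$ |
| $0<\gamma<1$ | $\log(nh_n^d)/(\log n)^{1-\gamma}\to\infty$ |

### 4.3 Limits of these results

**Proposition 4.1.** *Assume **H1**, **H2** and $nh_n^d\to\infty$. Each of the following occurs for some stationary ergodic process with uniform $\mu$, bounded $Y$ and constant $r$.*

*(a) The design is i.i.d., and $r_n(x_0)$ does not converge in probability to $r(x_0)$ at a prescribed point $x_0$.*

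*(b) The design is i.i.d., and the risk in (3) is not $O(\varepsilon_n)$, for a prescribed positive sequence $\varepsilon_n\to0$.*

*(c) On the circle, the design is pairwise independent and (3) fails.*

**Remark 4.1.** We do not claim almost sure convergence under **H5**, nor the necessity of (4) for rates outside the two classes of Theorem 4.3.

## 5. Proofs

### 5.1 Proof of Lemma 3.1

The idea is that the fine digits of $U$ carry little information about $W$. Bounding dependence through information is familiar in learning theory; see Xu and Raginsky (2017).

We use the conditional Shannon–McMillan–Breiman theorem (Downarowicz (2011), Appendix B). In an ergodic system, for a finite-valued stationary process $W$ and a σ-field $\mathcal G$ preserved by the shift,
$$-\frac1n\log p(W_1^n\mid\mathcal G)\to H(W_0\mid(W_t)_{t<0},\mathcal G)\quad\text{a.s.},$$
where $p(\cdot\mid\mathcal G)$ is the conditional mass function of $W_1^n=(W_1,\dots,W_n)$.

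Fix $\varepsilon>0$. Take increasing finite partitions generating the Borel σ-field, and let $\bar U_t$ be the cell of $U_t$ in one of them. Let $\bar\pi$ be the law obtained by drawing $U_0$ and then drawing $W_0$ from its conditional law given $\bar U_0$ only. By martingale convergence, a fine enough partition gives $\|\bar\pi-\pi\|_{TV}\le\varepsilon$ and
$$H(W_0\mid(W_t)_{t<0},\bar{\mathbf U})-H(W_0\mid(W_t)_{t<0},\mathbf U)<\varepsilon^2 .$$
Here bold letters denote whole processes. Hence, almost surely for all large $n$,
$$D_n:=\frac{p(W_1^n\mid\mathbf U)}{p(W_1^n\mid\bar{\mathbf U})}\le e^{n\varepsilon^2}.$$

Let $\mathbb Q_n$ be the law of $(\mathbf U,W_1^n)$ obtained by drawing $\mathbf U$ and then drawing $W_1^n$ from $p(\cdot\mid\bar{\mathbf U})$. The true law has density $D_n$ with respect to $\mathbb Q_n$.

Under $\mathbb Q_n$, given $(\bar{\mathbf U},W_1^n)$, the $U_t$ are independent, each with the law of $U_0$ conditioned on its cell. Let $G_n((\bar U_t,W_t)_{1\le t\le n})$ be the conditional mean of $F_n$. The bounded differences inequality gives $\mathbb Q_n(|F_n-G_n|>\varepsilon)\le2e^{-2n\varepsilon^2}$. Therefore
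$$\mathbb P\big(|F_n-G_n|>\varepsilon,\ D_n\le e^{n\varepsilon^2}\big)\le2e^{-n\varepsilon^2}.$$
By the Borel–Cantelli lemma, $\limsup|F_n-G_n|\le\varepsilon$ a.s.

The function $G_n$ is symmetric and has differences at most $1/n$. It is thus 1-Lipschitz, in total variation, as a function of the empirical law of the finite-valued pairs $(\bar U_t,W_t)$. That empirical law has the same almost sure limit for our process as for independent sampling from $\bar\pi$. So $G_n-\mathbb E_{\bar\pi}F_n\to0$ a.s.

Finally, coordinatewise coupling gives $|\mathbb E_{\bar\pi}F_n-\mathbb E_\pi F_n|\le\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

### 5.2 Proof of Lemma 3.2

Attach independent uniform variables to the $X_t$, which leaves $\alpha$ unchanged. Use them to split each cell $A$ into $\lceil N\mu(A)\rceil$ equal parts. Refining can only increase the error, so we may assume that there are at most $2N$ cells, each of mass at most $1/N$.

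We use Cantor-type blocks, as in Merlevède et al. (2009). Put $T_0=\{1\}$, $\ell_0=1$, $g_j=\lfloor2^{j/2}\rfloor$ and
$$T_{j+1}=T_j\cup(T_j+\ell_j+g_j),\qquad\ell_{j+1}=2\ell_j+g_j .$$
Then $|T_j|=2^j$, $T_j\subset[1,\ell_j]$ and $\ell_j\le3\cdot2^j$.

Let $p_j=(\mu_{T_j}(A))_A$, and let $p_j'$ be the same vector for the second half of $T_{j+1}$. Let $H_j$ be the expected entropy of $p_j$ in bits, and put
$$v_j=\mathbb E\|\sqrt{p_j}-\mathbb E\sqrt{p_j}\|_2^2=1-\|\mathbb E\sqrt{p_j}\|_2^2 .$$
The binary entropy satisfies $H_b(u)\le2\sqrt{u(1-u)}$ (Lin (1991)). For probability vectors $p,p'$ this gives
$$H\Big(\frac{p+p'}2\Big)-\frac{H(p)+H(p')}2=1-\sum_A\frac{p_A+p'_A}2H_b\Big(\frac{p_A}{p_A+p'_A}\Big)\ge1-\langle\sqrt p,\sqrt{p'}\rangle .$$
Apply this to $p_j,p_j'$ and use (1):
$$H_{j+1}-H_j\ge v_j-10\,\alpha(g_j+1).\tag{5}$$

Let $j_0=\lceil\log_2N\rceil$ and $L=\lfloor\frac12\log_2(n/N)\rfloor\ge1$. For $j<j_0+L$ we have $2^j\le\sqrt{nN}$. Since $\alpha$ is nonincreasing,
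$$\sum_{j<j_0+L}\alpha(g_j+1)\le2\sum_{2^i\le n}\alpha(2^i)\le4s_n .$$
As $H_0=0$ and $H_j\le\log_2(2N)$, summing (5) yields
$$\sum_{j<j_0+L}v_j\le\log_2N+1+40s_n .$$

Each nonzero coordinate of $p_j$ is at least $2^{-j}$. Hence $\sqrt{p_j}\le2^{j/2}p_j$ coordinatewise, and $v_j\ge1-2^j/N$. It follows that $\sum_{j<j_0}v_j\ge\log_2N-2$. Some $j\in[j_0,j_0+L)$ therefore has $v_j\le43s_n/L$.

For this $j$, with $p_j''$ an independent copy of $p_j$,
$$\mathbb E\|p_j-\mathbb Ep_j\|_1\le\mathbb E\|p_j-p_j''\|_1\le2\,\mathbb E\big\|\sqrt{p_j}-\sqrt{p_j''}\big\|_2\le2\sqrt{2v_j}.$$
The average of $\mu_{T_j+t}$ over $0\le t<n$ is within $2\ell_j/n\le6\sqrt{N/n}$ of $\mu_{[1,n]}$ in $\ell^1$. Thus $\delta(n,N)\le2\sqrt{86s_n/L}+6\sqrt{N/n}$, which proves the lemma. ∎

We record a consequence. For deterministic $g$ with $|g|\le1$, write $g=\int_0^1(1_{g>u}-1_{g<-u})\,du$. Then, for every partition $\mathcal P$,
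$$\mathbb E\sum_{A\in\mathcal P}|\mu_{[1,n]}(g1_A)-\mu(g1_A)|\le\delta(n,3|\mathcal P|).\tag{6}$$

### 5.3 Proof of Lemma 3.3

We may assume that $|V|\le1$ and that admissible sequences exist. Since $\alpha(n)\log n\le s_n$, the latter implies $\alpha(n)\to0$. We work on path space with shift $T$, and identify a variable $V$ with the process $V_t=V\circ T^t$.

The proof first treats responses that do not anticipate the design. It then shows that limits of fitted values always have this property.

**Step 1: an extremal sequence.** For an interval $I$ and a partition $\mathcal P$, let $\Phi^V_{I,\mathcal P}$ be the regressogram. On a cell $A$ it equals the average of the $V_t$ with $t\in I$ and $X_t\in A$, or $0$ if there are none. Define
$$e_V(n,\mathcal P)=\mathbb E\,\mu_{[1,n]}\big((\Phi^V_{[1,n],\mathcal P})^2\big).$$
The expectation in the lemma is at most $e_V(n_k,\mathcal P_k)^{1/2}$. It suffices to prove that
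$$e^*:=\lim_{R\to\infty}\sup\{e_V(n,\mathcal P):\log(n/|\mathcal P|)\ge Rs_n\}=0 .$$

The fitted vector $(\Phi^V_{I,\mathcal P}(X_t))_{t\in I}$ is an orthogonal projection of $(V_t)_{t\in I}$. So $e_V$ increases when $\mathcal P$ is refined, and $ne_V(n,\mathcal P)$ is subadditive in $n$.

Choose an admissible sequence with $e_V(n_k,\mathcal P_k)\to e^*$. By subadditivity we may round $n_k$ down to a multiple $3m_k$ of three. We may also take the $\mathcal P_k$ nested, with mesh tending to $0$. To do so, join each partition with the preceding one and with a fixed partition of mesh at most $1/k$, along a subsequence sparse enough to remain admissible.

Define operators on $L^2(\mathbb P)$ by
$$S_kV=\frac1{n_k}\sum_{I\ni0,\ |I|=n_k}\Phi^V_{I,\mathcal P_k}(X_0),$$
where the sum is over intervals. By stationarity,
$$\langle S_kV,V'\rangle=\mathbb E\,\frac1{n_k}\sum_{t=1}^{n_k}\Phi^V_{[1,n_k],\mathcal P_k}(X_t)V'_t .\tag{7}$$
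Thus $S_k$ is self-adjoint, $0\le S_k\le1$, and $\|S_kV\|^2\le\langle S_kV,V\rangle=e_V(n_k,\mathcal P_k)$.

Along a subsequence, $S_kV$ converges weakly to some $\zeta$, and $e^*=\langle\zeta,V\rangle$. We shall prove that
$$\|\zeta\|^2=\lim_j\lim_k\langle S_jV,S_kV\rangle=0.\tag{8}$$
Below, $n=n_k$, $m=m_k$, $I=[1,n]$ and $\Phi=\Phi^V_{I,\mathcal P_k}$.

Call $V$ **non-anticipating** if $\mathbb E(G\mid\mathbf X)$ is $\mathcal F_{\le0}$-measurable for every bounded function $G$ of $(X_t,V_t)_{t\le0}$, and the same holds with time reversed. Steps 2 and 3 assume this property.

**Step 2: the conditional second moment of $\Phi$ is nearly deterministic.** Let $\Phi_1,\Phi_2,\Phi_3$ be the regressograms on the three thirds $I_1,I_2,I_3$ of $I$. By Pythagoras' theorem,
$$\frac13\sum_{i=1}^3\mathbb E\,\mu_{I_i}\big((\Phi_i-\Phi)^2\big)=e_V(m,\mathcal P_k)-e_V(3m,\mathcal P_k).$$
This tends to $0$, because $(m_k,\mathcal P_k)$ is admissible and $e_V(3m_k,\mathcal P_k)\to e^*$. By Lemma 3.2, $\mathbb E\|\Phi_i-\Phi\|^2_{L^2(\mu)}\to0$.

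Let $\mathcal H_k\subset L^2(\mu)$ be the finite-dimensional space of $\mathcal P_k$-measurable functions. Consider the positive operators
$$\Gamma=\mathbb E(\Phi\otimes\Phi\mid\mathbf X),\qquad\Gamma_i=\mathbb E(\Phi_i\otimes\Phi_i\mid\mathbf X)$$
on $\mathcal H_k$. Their traces are at most $1$. Since $\|u\otimes u-v\otimes v\|_{\rm tr}\le2\|u-v\|$ on the unit ball, we have $\mathbb E\|\Gamma_i-\Gamma\|_{\rm tr}\to0$.

Put $R_i=\Gamma_i^{1/2}$, so that $\|R_i\|_{HS}\le1$. The inequality of Powers and Størmer (1970) states that
$$\|R_1-R_3\|_{HS}^2\le\|\Gamma_1-\Gamma_3\|_{\rm tr}.$$
The operators $R_1$ and $R_3$ have the same law. As $V$ is non-anticipating, they are measurable for $\mathcal F_{\le m}$ and $\mathcal F_{\ge2m+1}$ respectively. By (1),
$$2\,\mathbb E\|R_1-\mathbb ER_1\|_{HS}^2\le\mathbb E\|R_1-R_3\|^2_{HS}+20\,\alpha(m+1)\to0 .$$
For an independent copy $R_1'$ we have $\|R_1^2-(R_1')^2\|_{\rm tr}\le2\|R_1-R_1'\|_{HS}$. Jensen's inequality then gives $\mathbb E\|\Gamma_1-\mathbb E\Gamma_1\|_{\rm tr}\to0$. Hence
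$$\mathbb E\|\Gamma-\mathbb E\Gamma\|_{\rm tr}\to0.\tag{9}$$

**Step 3: proof of (8) for non-anticipating $V$.** Fix $j$ and let $k\to\infty$. For an interval $J$ of length $n_j$ and $g\in\mathcal H_k$, let $\Psi_Jg$ be the regressogram of the sequence $g(X_t)$ on $(J,\mathcal P_j)$. Set
$$Q(g)=\frac1n\sum_{J\subset I,\ |J|=n_j}\mu_J\big((\Psi_Jg)^2\big).$$
This is a nonnegative quadratic form that depends only on $\mathbf X$, and $Q(g)\le\mu_I(g^2)$.

Let $D$ be the union of the cells $A\in\mathcal P_k$ with $\mu_I(A)\le2\mu(A)$. The form $\tilde Q(g)=Q(g1_D)$ has operator norm at most $2$ on $\mathcal H_k$. For $|g|\le1$,
$$|Q(g)-\tilde Q(g)|\le2\mu_I(D^c)^{1/2},\qquad\mathbb E\mu_I(D^c)\le2\delta(n,|\mathcal P_k|)\to0 .$$
Let $\Phi'$ be a copy of $\Phi$ independent of $\mathbf X$. By (9),
$$\mathbb E\tilde Q(\Phi)-\mathbb E\tilde Q(\Phi')=\mathbb E\operatorname{tr}\big(\tilde Q(\Gamma-\mathbb E\Gamma)\big)\to0 .$$
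Therefore $\mathbb EQ(\Phi)-\mathbb EQ(\Phi')\to0$.

For deterministic $|g|\le1$, we have $\mu_J((\Psi_Jg)^2)\le\sum_{B\in\mathcal P_j}|\mu_J(g1_B)|$. Applying (6) conditionally on $\Phi'$ gives
$$\mathbb EQ(\Phi')\le\delta_j+\sum_{B\in\mathcal P_j}\mathbb E|\mu(\Phi1_B)|,\qquad\delta_j:=\delta(n_j,3|\mathcal P_j|).$$
The partitions are nested, so $\mu_I(\Phi1_B)=n^{-1}\sum_{t\in I}V_t1_B(X_t)$. This tends to $0$ in $L^1$ because $V$ is centred. By Lemma 3.2, so does $\mu(\Phi1_B)$. Hence $\limsup_k\mathbb EQ(\Phi)\le\delta_j$.

Now take $V'=S_jV$ in (7) and expand it over the intervals $J$. An interval $J\subset I$ contributes
$$\frac1n\,\mathbb E\,\mu_J\big(\Phi\,\Phi^V_{J,\mathcal P_j}\big)=\frac1n\,\mathbb E\,\mu_J\big((\Psi_J\Phi)\,\Phi^V_{J,\mathcal P_j}\big).$$
At most $2n_j$ other intervals meet $I$. The Cauchy–Schwarz inequality yields
$$|\langle S_jV,S_kV\rangle|\le(\mathbb EQ(\Phi))^{1/2}+2n_j/n .$$
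Since $\delta_j\to0$ by Lemma 3.2, (8) follows. Thus $e^*=0$ for every bounded, centred, non-anticipating process.

**Step 4: limits of fitted values are non-anticipating.** Return to a general centred $V$. Let $\tau$ be uniform on $I$ and independent of the data. Along a subsequence, the processes
$$\big(X_{\tau+t},V_{\tau+t},\Phi(X_{\tau+t})\big)_{t\in\mathbb Z}$$
converge in law on the compact space $(\mathcal M\times[-1,1]^2)^{\mathbb Z}$. The limit $(X_t,V_t,\xi_t)$ is stationary, because a shift changes the law by at most $1/n$ in total variation.

The law of the first two components does not depend on $k$. By $L^1$ approximation, expectations therefore converge for the product of any integrable function of these components and a continuous function of the third. In particular, (7) gives $\zeta=\mathbb E(\xi_0\mid\mathbf X,\mathbf V)$.

Let $G$ be Lipschitz on $[-1,1]^{p+1}$. Let $\Theta$ be bounded and $\mathcal F_{\le q}$-measurable, with $q\ge1$ and $\mathbb E(\Theta\mid\mathcal F_{\le0})=0$. For deterministic $g$, the variables
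$$\Delta_t(g)=(\Theta\circ T^t)\,G\big(g(X_{t-p}),\dots,g(X_t)\big)$$
are bounded martingale differences along each residue class modulo $q$.

The $\mathcal P_k$-measurable functions with $|g|\le1$ have a uniform $\varepsilon$-net of size at most $(3/\varepsilon)^{|\mathcal P_k|}$. Azuma's inequality and a union bound give
$$\mathbb E\sup_g\Big|\frac1n\sum_{t=1}^n\Delta_t(g)\Big|\le C\varepsilon+C\Big(\frac{|\mathcal P_k|\log(3/\varepsilon)}n\Big)^{1/2},$$
with $C$ independent of $k$ and $\varepsilon\in(0,1)$. The supremum covers $g=\Phi$. Letting $k\to\infty$ and then $\varepsilon\to0$, we obtain
$$\mathbb E[\Theta\,G(\xi_{-p},\dots,\xi_0)]=0 .$$

Such variables $\Theta$ are dense in the orthogonal complement of $L^2(\mathcal F_{\le0})$ in $L^2(\sigma(\mathbf X))$. So $\mathbb E(G(\xi_{-p},\dots,\xi_0)\mid\mathbf X)$ is $\mathcal F_{\le0}$-measurable. Multiplying by bounded $\mathcal F_{\le0}$-measurable variables and taking $L^2$ limits of linear combinations extends this to all bounded functions of $(X_t,\xi_t)_{t\le0}$. The argument also applies with time reversed. Hence $\xi$ is non-anticipating.

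**Step 5: conclusion.** Let $\mathcal J$ be the invariant σ-field of $(X_t,\xi_t)$, and write
$$\xi_0=\eta+\chi,\qquad\chi=\mathbb E(\xi_0\mid X_0,\mathcal J).$$
Modulo null sets, $\mathcal J$ is contained in both the past and the future tail σ-fields of $(X_t,\xi_t)$. So $\eta$ is non-anticipating. It is also bounded and centred. Steps 1 to 3, applied to $\eta/2$, give
$$\|S_j\eta\|^2\le e_\eta(n_j,\mathcal P_j)\to0 .$$

The variable $\chi$ is an $L^2$ limit of sums of products $\beta g(X_0)$, with $\beta$ bounded and invariant and $g$ continuous. Each such product satisfies $S_j(\beta g(X_0))\to\beta g(X_0)$, since the mesh tends to $0$. Each is orthogonal to $V$, since
$$\mathbb E[V\beta g(X_0)]=\mathbb E\Big[\beta\,\frac1n\sum_{t=1}^nV_tg(X_t)\Big]\to0 .$$
Thus $S_j\chi\to\chi$ in $L^2$ and $\langle V,\chi\rangle=0$. Finally,
$$\|\zeta\|^2=\lim_j\langle S_jV,\xi_0\rangle=\lim_j\langle V,S_j\eta+S_j\chi\rangle=0 .\qquad∎$$

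### 5.4 Proof of Lemma 3.4

We use the covering argument of Devroye and Wagner (1980). There is $\gamma>0$ such that, for large $n$, $K_n(x,y)\ge\gamma$ whenever $d_g(x,y)\le\gamma h_n$. Cover $B(y,2h_n)$ by boundedly many sets $B'$ of diameter at most $\gamma h_n$. On each of them $w_n\ge\gamma\mu(B')$, so
$$\sup_y\int_{B(y,2h_n)}\frac{d\mu}{w_n}\le C.\tag{10}$$
Since $K_n$ is uniformly bounded, this proves (2).

Put $\varepsilon_n=(nh_n^d)^{-1/(2d)}\to0$. Take partitions $\mathcal P_n$ of mesh at most $\varepsilon_nh_n$ with $n/|\mathcal P_n|\ge(nh_n^d)^{1/2}/C$. By **H5**, $(n,\mathcal P_n)$ is admissible.

For $y,y'$ in the same cell,
$$|K_n(x,y)-K_n(x,y')|\le\omega_n1_{B(y',2h_n)}(x),$$
where $\omega_n\to0$ by the uniform continuity of $K$ and the convergence of $\theta$ to $1$. With (10), every finite signed measure $\nu$ therefore satisfies
$$\int\Big|\int K_n(x,y)\,\nu(dy)\Big|\frac{\mu(dx)}{w_n(x)}\le C\sum_{A\in\mathcal P_n}|\nu(A)|+C\omega_n|\nu|(\mathcal M).$$

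The following limits are in $L^1(\mathbb P\otimes\mu)$. Taking $\nu=\mu_{[1,n]}-\mu$ and using Lemma 3.2 gives $L_n1\to1$. Since $h_n\to0$, it follows that $L_n(g(X))\to g$ for continuous $g$. Taking $\nu=n^{-1}\sum_tV_t\delta_{X_t}$ and using Lemma 3.3 gives $L_nV\to0$ for bounded centred $V$.

Let $Y^B$ be $Y$ clipped to $[-B,B]$, with regression function $r^B$. By **H3**, $V=Y^B-r^B(X)$ is centred. For continuous $g$, (2) now gives
$$\limsup_n\mathbb E\int|L_nY-r|\,d\mu\le C\,\mathbb E|Y_0-Y_0^B|+C\|r^B-g\|_{L^1(\mu)} .$$
The right side can be made arbitrarily small. ∎

### 5.5 Proof of Theorem 4.1

**Proof of (i).** Normalize the stability constant to $1$. We represent most of the design as a selection from i.i.d. candidates. A related device is used for smoothed online learning by Haghtalab et al. (2021).

Let $\kappa_t$ be the law of $X_t$ given $\mathcal F_{\le t-1}$, and fix $\varepsilon>0$. By **H4** and martingale convergence, there is a partition $\mathcal C$ such that
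$$\mathbb E\Big\|\kappa_0-\sum_{B\in\mathcal C}\kappa_0(B)\mu(\cdot\mid B)\Big\|_{TV}\le\varepsilon,$$
where null cells are discarded. Let $B_t$ be the cell containing $X_t$.

Take an auxiliary i.i.d. sequence independent of $(Z_t)$. Using its $t$-th term, couple $X_t$, whose law given $(\mathcal F_{\le t-1},B_t)$ is $\kappa_t(\cdot\mid B_t)$, maximally with a variable $\tilde X_t$ of conditional law $\mu(\cdot\mid B_t)$. Use the same measurable rule at all times. Then $\mathbb P(\tilde X_t\ne X_t)\le\varepsilon$.

Define $U_t=(U_t(B))_{B\in\mathcal C}$ by setting $U_t(B_t)=\tilde X_t$ and drawing the other coordinates independently from $\mu(\cdot\mid B)$. Given $\mathcal F_{\le t-1}$, the earlier auxiliary variables and $B_t$, the vector $U_t$ has the fixed law $\bigotimes_B\mu(\cdot\mid B)$. Hence $(U_t)$ is i.i.d.

Let $\tilde Y_t$ be a finite-valued quantization of $Y_t$ with $\mathbb E\min(1,|Y_t-\tilde Y_t|)\le\varepsilon$, and put $W_t=(B_t,\tilde Y_t)$. All these processes are jointly stationary and ergodic, since the product of an ergodic system with an i.i.d. one is ergodic.

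The pair $\tilde Z_t=(U_t(B_t),\tilde Y_t)$ is a function of $(U_t,W_t)$. So Lemma 3.1 proves (i) for $(\tilde Z_t)$. Moreover $\mathbb Ec(Z_0,\tilde Z_0)\le2\varepsilon$. By stability and the ergodic theorem,
$$\limsup_n|F_n(Z_1,\dots,Z_n)-F_n(\tilde Z_1,\dots,\tilde Z_n)|\le2\varepsilon\quad\text{a.s.}$$
The two means under independent sampling also differ by at most $2\varepsilon$. Let $\varepsilon\to0$.

**Proof of (ii).** The cost $c_n(\mathbf z,\mathbf z')=\min_\sigma n^{-1}\sum_tc(z_t,z'_{\sigma(t)})$ is a bounded, lower semicontinuous pseudometric. By Kantorovich duality (Villani (2009), Theorem 5.10), its minimal expectation over couplings is the supremum of
$$\mathbb E\phi(Z_1,\dots,Z_n)-\mathbb E\psi(Z_1',\dots,Z_n')$$
over bounded continuous $\phi,\psi$ with $\phi(\mathbf z)-\psi(\mathbf z')\le c_n(\mathbf z,\mathbf z')$.

Choose a pair within $1/n$ of the supremum, and put $F_n(\mathbf z)=\inf_{\mathbf z'}\{\psi(\mathbf z')+c_n(\mathbf z,\mathbf z')\}$. This function is Borel, since the infimum over a compact set is lower semicontinuous and the space is σ-compact. The sequence $F_n$ is stable, its oscillation is at most $1$, and $\phi\le F_n\le\psi$. Part (i) and bounded convergence prove (ii).

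**Proof of the converse.** Let the design be Markov of order $p$, and suppose that **H4** fails. Then there is a $\mu^{\otimes(p+1)}$-null Borel set $E$ with $\gamma=\mathbb P((X_0,\dots,X_p)\in E)>0$.

Let $nF_n$ be the largest number of disjoint ordered $(p+1)$-tuples of distinct indices whose design points lie in $E$. This sequence is stable and vanishes a.s. on independent samples. For our design, the ergodic theorem gives $\liminf F_n\ge\gamma/(p+1)$. So (i) fails. ∎

### 5.6 Proof of Corollary 4.1 and Theorem 4.2

Theorem 4.2 follows from Lemma 3.4 and $r_n=L_nY/L_n1$. For bounded $Y$, bounded convergence gives (3).

For part (a) of the corollary, (2) shows that $\int|L_n1-1|\,d\mu$ and $\int|L_nY^B-r^B|\,d\mu$ are stable. Their means under independent sampling tend to $0$ by Lemma 3.4, applied with $s_n=1$. By Theorem 4.1 they tend to $0$ a.s. Next, (2) and the ergodic theorem give
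$$\limsup_n\int|L_nY-r|\,d\mu\le C\,\mathbb E|Y_0-Y_0^B|\quad\text{a.s.}$$
Let $B\to\infty$ and take the ratio.

For (b), clip the responses at their bound. Changing one observation alters $r_n$ only on two balls of $\mu$-measure $O(1/n)$. Changing only its response from $y$ to $y'$ alters $r_n$ there by at most $|y-y'|$. So $\int(r_n-r)^2d\mu$ is stable. The supremum in (c) is stable because $|g(z)-g(z')|\le c(z,z')$. Theorem 4.1 applies in both cases. ∎

### 5.7 Proof of Theorem 4.3

Sufficiency follows from Theorem 4.2. Suppose that (4) fails, and let $\mu$ be the normalized volume.

If $\sum a(k)/k<\infty$, then $nh_n^d$ is bounded along a subsequence. For an i.i.d. design and $Y\equiv1$, the probability that $r_n(x)=0$ stays bounded below along it, uniformly in $x$. So (3) fails.

Assume now that $a$ is slowly varying and $A_n=\sum_{k\le n}a(k)/k\to\infty$. For some $M>0$, we have $nh_n^d\le e^{MA_n}$ along a subsequence. We construct a design that returns repeatedly to the same points.

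**The renewal law.** Put
$$b(k)=\min\{1/8,(M+1)a(k)\},\qquad q(k)=\prod_{i=1}^k\Big(1-\frac{b(i)}i\Big),\qquad p(k)=q(k-1)-q(k).$$
Since $1-1/(8i)\ge(i/(i+1))^{1/4}$, we have
$$q(n)\le Ce^{-(M+1)A_n},\qquad1\le\frac{q(i)}{q(m)}\le\Big(\frac{m+1}{i+1}\Big)^{1/4}\quad(0\le i\le m).\tag{11}$$
Thus $p$ is a probability law with tail $q$. Both $q(k)$ and $kp(k)=b(k)q(k-1)$ are slowly varying.

Let $u$ be the renewal mass function of $p$, with $u(0)=1$ and $u=0$ on negative integers. When $kp(k)$ is slowly varying, $u(k)\sim p(k)/q(k)^2$ (Nagaev (2012); see also Alexander and Berger (2016)). Counting renewals before the first gap larger than $m$ also gives $\sum_{k\le m}u(k)\le1/q(m)$.

**The process.** Let $\Lambda$ be the stationary σ-finite renewal measure on subsets $S\subset\mathbb Z$. Its restriction to $\{t\in S\}$ is the law of a two-sided renewal process through $t$ with gap law $p$.

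Take a Poisson process of clusters $(S,x,v)$ with intensity $\Lambda\otimes\mu\otimes\mathrm{Leb}_{[0,1]}$. If some cluster contains $t$, let $X_t$ be the point $x$ of the one with smallest mark $v$, and put $Y_t=0$. Otherwise draw $X_t$ independently from $\mu$ and put $Y_t=1$. This process is stationary, $X_t$ has law $\mu$, and $r\equiv e^{-1}$.

**The mixing rate.** Fix $n\ge1$. The event that the last point of $S$ in $(-\infty,0]$ is $-i$ has $\Lambda$-mass $q(i)$. The event that the first point in $[n,\infty)$ is $n+j$ has mass $q(j)$. With $m=n+i+j$, their intersection has mass
$$\lambda(i,j)=p(m)+\sum_{s>i,\ t>j}p(s)\,u(m-s-t)\,p(t).$$

In each nonzero term, one of $s$, $t$ and $m-s-t$ is at least $m/3$. By regular variation, the three cases contribute at most constant multiples of
$$\frac{p(m)q(j)}{q(m)},\qquad\frac{p(m)q(i)}{q(m)},\qquad\frac{p(m)q(i)q(j)}{q(m)^2}.$$
The last expression dominates the other two and $p(m)$. Using $p(m)/q(m)\le Cb(n)/m$ and (11), we get
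$$\frac{\lambda(i,j)}{\sqrt{q(i)q(j)}}\le Cb(n)\,(i+j+2)^{-3/4}(i+1)^{-1/8}(j+1)^{-1/8}.$$
Schur's test with weights $(j+1)^{-1/2}$ bounds the $\ell^2$ operator norm of this matrix by $Cb(n)$.

Given $(i,j)$, the law of $(S\cap(-\infty,0],x,v)$ depends only on $i$, and that of $(S\cap[n,\infty),x,v)$ only on $j$. Let $f$ and $g$ be functions of these two objects, square integrable for the intensity. Conditional Cauchy–Schwarz gives
$$|\langle f,g\rangle|\le\rho_n\|f\|\,\|g\|,\qquad\rho_n=\min(1,Cb(n)).$$

The past and future parts of the clusters form Poisson processes with σ-finite intensities. Expand a square integrable functional of each in Wiener–Itô chaos (Last and Penrose (2017), Chapter 18). Terms of different orders are orthogonal. By taking tensor powers, terms of order $l\ge1$ have correlation at most $\rho_n^l$. The maximal correlation between the two Poisson processes is therefore at most $\rho_n$.

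Adding the independent draws does not increase the strong mixing coefficient. So the pair $(X_t,Y_t)$ is α-mixing at rate $O(a(n))$, and in particular ergodic.

**Inconsistency.** By (11), the expected number of clusters meeting $[1,n]$ is $\sum_{j<n}q(j)\le Cnq(n)$. The union of the balls of radius $h_n$ around their points has expected measure at most $Cnh_n^dq(n)$. Along our subsequence this is at most $Ce^{-A_n}\to0$.

Outside this union $r_n(x)\in\{0,1\}$, so $|r_n(x)-r(x)|\ge e^{-1}$. Hence (3) fails. ∎

### 5.8 Proof of Proposition 4.1

Each example is a factor of a product of independent processes that are mixing in the sense of ergodic theory. Each is therefore ergodic.

For (a) and (b), take an i.i.d. uniform design. Let $\sigma^1,\sigma^2,\dots$ be stationary symmetric $\pm1$ Markov chains, independent of each other and of the design, with flip probabilities $n_k^{-2}$, where $2\le n_k\uparrow\infty$. With probability tending to $1$, $\sigma^k$ is constant on $[1,n_k]$. The denominator of $r_n(x)$ is positive with probability tending to $1$, uniformly in $x$.

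**Proof of (a).** Choose $n_k$ so that $h_{n_k}$ decreases and $n_kh_{n_{k+1}}^d\to0$. Put $Y_t=\sigma_t^k$ when $h_{n_{k+1}}<d_g(x_0,X_t)\le h_{n_k}$, and $Y_t=\sigma^1_t$ elsewhere. Then $r\equiv0$, while $\mathbb P(|r_{n_k}(x_0)|=1)\to1$.

**Proof of (b).** Choose $n_k$ with $\varepsilon_{n_k}\le8^{-k}$, and put $Y_t=\sum_k2^{-k}\sigma_t^k$. Again $r\equiv0$. Given the design, the chains make independent centred contributions to $r_n(x)$. The risk at $n_k$ is therefore at least $4^{-k}(1-o(1))$.

**Proof of (c).** Let $\mathcal M=\mathbb R/\mathbb Z$ and let the $Y_t$ be i.i.d. fair bits. Put $\ell_0=0$. Choose successively integers $u_k,n_k,\ell_k$ such that, with $m_k=\sum_{i\le k}(u_i+1)$,
$$\ell_{k-1}2^{-u_k}\to0,\qquad2^{m_k}h_{n_k}\to0,\qquad\ell_k\ge\max(kn_k,\ \ell_{k-1}+2).$$

For each $k$, cut $\mathbb Z$ into epochs by a stationary renewal process whose gaps are uniform on $\{\ell_k-1,\ell_k\}$. Give each epoch an independent, uniformly random function $\beta:\{0,1\}^{u_k}\to\{0,1\}$. Let $U_t^k$ be independent uniform binary words of length $u_k$.

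If $U_t^k=U_s^k$ for some $s$ with $0<|s-t|\le\ell_{k-1}$, let $D_t^k$ be a fresh fair bit. Otherwise put $D_t^k=Y_t+\beta(U_t^k)\bmod2$, with the function $\beta$ of the current epoch. Let $X_t$ have binary expansion
$$U_t^1D_t^1U_t^2D_t^2\cdots .$$
Then $X_t$ is uniform and independent of $Y_t$, so $r\equiv1/2$.

Fix $s\ne t$, and condition on all words and epoch boundaries. If $|s-t|>\ell_k$, the two times lie in different epochs at stage $k$. If $|s-t|\le\ell_{k-1}$, their words differ or both bits are fresh. In both cases $(D_s^k,D_t^k)$ is uniform, independently of $(Y_t)$ and of the other stages. At the one remaining stage, either the same holds or the pair is $(Y_s,Y_t)$ plus a common independent bit, which is again uniform. Thus $X_s$ and $X_t$ are independent.

With probability tending to $1$, $[1,n_k]$ lies in a single epoch of stage $k$. On that event $Y_t=g_k(X_t)$ for all but a vanishing expected fraction of these times, where $g_k$ is a random $\{0,1\}$-valued function constant on dyadic intervals of length $2^{-m_k}$.

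Pairwise independence gives $L_n1\to1$ in $L^2(\mathbb P\otimes\mu)$. Together with (2) and $2^{m_k}h_{n_k}\to0$, this yields $r_{n_k}-g_k\to0$ in measure. The risk at $n_k$ therefore tends to $1/4$. ∎

## References

Adams, T. M. and Nobel, A. B. (2010), 'Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling', *Annals of Probability* **38**, 1345–1367.

Alexander, K. S. and Berger, Q. (2016), 'Local limit theorems and renewal theory with no moments', *Electronic Journal of Probability* **21**.

Bae, E. and Polonik, W. (2026), 'Kernel smoothing on manifolds', arXiv:2601.16777.

Dehling, H. and Philipp, W. (1982), 'Almost sure invariance principles for weakly dependent vector-valued random variables', *Annals of Probability* **10**, 689–701.

Delecroix, M. and Rosa, A. C. (1996), 'Nonparametric estimation of a regression function and its derivatives under an ergodic hypothesis', *Journal of Nonparametric Statistics* **6**, 367–382.

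Devroye, L. and Krzyżak, A. (1989), 'An equivalence theorem for $L_1$ convergence of the kernel regression estimate', *Journal of Statistical Planning and Inference* **23**, 71–82.

Devroye, L. and Wagner, T. J. (1980), 'Distribution-free consistency results in nonparametric discrimination and regression function estimation', *Annals of Statistics* **8**, 231–239.

Downarowicz, T. (2011), *Entropy in Dynamical Systems*, Cambridge University Press.

Györfi, L., Härdle, W., Sarda, P. and Vieu, P. (1989), *Nonparametric Curve Estimation from Time Series*, Springer.

Haghtalab, N., Roughgarden, T. and Shetty, A. (2021), 'Smoothed analysis with adaptive adversaries', *IEEE Symposium on Foundations of Computer Science*.

Hanneke, S. (2022), 'Universally consistent online learning with arbitrarily dependent responses', arXiv:2203.06046.

Laïb, N. and Louani, D. (2010), 'Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties', *Journal of Multivariate Analysis* **101**, 2266–2281.

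Last, G. and Penrose, M. (2017), *Lectures on the Poisson Process*, Cambridge University Press.

Lin, J. (1991), 'Divergence measures based on the Shannon entropy', *IEEE Transactions on Information Theory* **37**, 145–151.

Merlevède, F., Peligrad, M. and Rio, E. (2009), 'Bernstein inequality and moderate deviations under strong mixing conditions', *High Dimensional Probability V*, 273–292.

Morvai, G., Kulkarni, S. R. and Nobel, A. B. (1999), 'Regression estimation from an individual stable sequence', *Statistics* **33**, 99–118.

Nagaev, S. V. (2012), 'The renewal theorem in the absence of power moments', *Theory of Probability and Its Applications* **56**, 166–175.

Nefzi, W., Khardani, S. and Yao, A.-F., 'Nonparametric regression on Riemannian manifold under α-mixing process', preprint.

Nobel, A. B. (1999), 'Limits to classification and regression estimation from ergodic processes', *Annals of Statistics* **27**, 262–273.

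Nobel, A. B. and Dembo, A. (1993), 'A note on uniform laws of averages for dependent processes', *Statistics & Probability Letters* **17**, 169–172.

Pelletier, B. (2006), 'Non-parametric regression estimation on closed Riemannian manifolds', *Journal of Nonparametric Statistics* **18**, 57–67.

Powers, R. T. and Størmer, E. (1970), 'Free states of the canonical anticommutation relations', *Communications in Mathematical Physics* **16**, 1–33.

Steinwart, I., Hush, D. and Scovel, C. (2009), 'Learning from dependent observations', *Journal of Multivariate Analysis* **100**, 175–194.

Villani, C. (2009), *Optimal Transport: Old and New*, Springer.

Xu, A. and Raginsky, M. (2017), 'Information-theoretic analysis of generalization capability of learning algorithms', *Advances in Neural Information Processing Systems* **30**.

Yakowitz, S., Györfi, L., Kieffer, J. and Morvai, G. (1999), 'Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences', *Journal of Multivariate Analysis* **71**, 24–41.

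Yang, Y. (2001), 'Nonparametric regression with dependent errors', *Bernoulli* **7**, 633–655.
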